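# On the evaluation complexity of randomized derivative-free methods for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $n^{o(1)}$, how many exact function values a randomized method needs to find a point with gradient norm at most $\epsilon$, when the objective has $n$ variables and an $L$-Lipschitz derivative of fixed order $d\ge4$. Let $\Gamma$ bound the initial optimality gap, and assume that $H=\Gamma L^{1/d}\epsilon^{-(d+1)/d}$ is at most polynomial in $n$. No bound is imposed on the derivatives of order $d$ or less. The answer is then $n^d+n^{(d+1)/2}H$. It is attained by a deterministic trust-region method that renews the blocks of a Newton interpolation scheme at different frequencies. The lower bound, which is the main result, holds even for randomized methods that may evaluate arbitrary linear functionals of the objective.

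## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $f$ is smooth and its values are expensive. A method starts at $x_0$ and must return an *$\epsilon$-critical point*, that is, a point where $\|\nabla f\|\le\epsilon$. Its cost is the number of values it requests. Arithmetic is exact and free. We make two assumptions.

$\boxed{\textbf{A.1}}$ The function $f$ is $d$ times differentiable, and its $d$-th derivative is $L$-Lipschitz on $\mathbf R^n$ in the Euclidean operator norm.

$\boxed{\textbf{A.2}}$ One has $f(x_0)-\inf f\le\Gamma$.

By rescaling, the cost depends on $L$, $\Gamma$ and $\epsilon$ only through

$$H=\Gamma L^{1/d}\epsilon^{-(d+1)/d}.\tag{1.2}$$

Conn, Scheinberg and Toint (1996) based their convergence theory for interpolation methods on an error bound of Sauer and Xu (1995). That bound involves a product of distances, one for each block of Newton interpolation points. They remarked that this structure might be used in choosing the points, and that models of degree above two are possible. They closed by asking whether other error bounds could serve. Behind these remarks lies a broader question: how far can the number of evaluations be reduced by modeling the objective and reusing its values?

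Rebuilding a model of degree $d$ at every iteration costs about $n^dH$ values. The product structure allows a large saving, because the blocks that contain many points need only be renewed rarely. We show that $O(n^d+n^{(d+1)/2}H)$ values suffice.

There are two reasons to suspect that one could do better still. The first is randomization. Random directions save a factor $n$ in the bounds for direct search (Gratton *et al.*, 2015). In discrete local search, random sampling reduces the deterministic cost to roughly its square root (Aldous, 1983; Llewellyn *et al.*, 1989). The second is that an exact function value, or a well-chosen linear measurement, may carry information about many coefficients of a model at once.

Our main result, Theorem 10, excludes both possibilities. For fixed $d\ge4$ and $\delta>0$, for large $n$, and for $H$ at most polynomial in $n$, every randomized method needs at least

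$$n^{-\delta}\bigl(n^d+n^{(d+1)/2}H\bigr)$$

values on some function satisfying (A.1) and (A.2). This remains true if each query may be any linear functional of $f$. In this setting, therefore, no other error bound, sampling rule or type of model can improve the exponent of $n$.

Section 2 reviews earlier work. Section 3 describes and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 discusses what remains open.

## 2 Earlier contributions

### 2.1 Interpolation and the reuse of information

The theory of interpolation models is presented by Conn *et al.* (2009), and recent complexity bounds by Chaudhry and Scheinberg (2025). With exact derivatives of order $d$, $O(H)$ iterations suffice (Birgin *et al.*, 2017).

For $d=2$, Cartis *et al.* (2012) obtained a derivative-free bound of order $n^2H$, up to logarithms. Doikov and Grapiglia (2023) reduced it to order $n^{3/2}H$ by keeping each Hessian approximation for $n$ iterations. Doikov and Grapiglia (2025) treat the derivative of order $d$ in the same way when all lower derivatives are available. Kabgani (2026) renews the two highest derivatives at two different rates. Our algorithm carries their idea down to function values.

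For $d=2$, acceleration gives a further gain: Adil *et al.* (2025) need only $\tilde O(n^{1/3}H+n)$ gradients. This indicates that some restriction on $d$ is necessary in our lower bound.

### 2.2 Lower bounds

Carmon *et al.* (2020) proved that $\Omega(H)$ calls to a derivative oracle are necessary in high dimension. Sharp dimension-free bounds for gradient methods under higher smoothness are due to Zhou (2026) for deterministic methods and to Zhang *et al.* (2026) for randomized ones. Low dimensions are studied by Vavasis (1993) and Hollender and Zampetakis (2023), among others. Adil *et al.* (2025) point out that the dependence on the dimension is not well understood. We know of no published lower bound, even for deterministic methods, that gives the exponent $(d+1)/2$.

### 2.3 Tools from discrete complexity

We borrow several ideas. Hiding a descending tube in a landscape that slopes back toward the start is standard in the low-dimensional literature just cited. Babichenko *et al.* (2019) studied local search by splitting the objective between two players. Theorems that lift randomized query bounds to communication bounds go back to Göös *et al.* (2017), and we use the version of Chattopadhyay *et al.* (2021). Secret sharing by linear codes is classical; see Chen *et al.* (2007). Our task is to combine these devices on many length scales inside one function with a small derivative of order $d+1$.

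## 3 A trust-region algorithm with blockwise renewal

Let $n\ge2$ and $d\ge1$. Define the radii

$$\Delta_1=\frac12\Bigl(\frac{\epsilon}{4L}\Bigr)^{1/d}n^{-(d-1)/2},\qquad \Delta_\ell=n^{\ell-1}\Delta_1\quad(\ell\le d),\qquad \Delta_0=\frac{\Delta_1}{d\sqrt n}.$$

The first $\ell+1$ Newton blocks of the regular grid at $x$ form the set

$$Y_\ell(x)=\{x+\Delta_0\alpha\mid \alpha\in\mathbf N^n,\ |\alpha|\le\ell\},$$

which is poised for interpolation of degree $\ell$.

**Blockwise trust-region algorithm**

**Step 0: Initialization.** Set $m_{-1}=0$ and $k=0$.

**Step 1: Renew the low blocks.** Let $\ell$ be the largest integer in $\{1,\dots,d\}$ such that $n^{\ell-1}$ divides $k$. Obtain $m_k$ by adding to $m_{k-1}$ the polynomial of degree at most $\ell$ that interpolates $f-m_{k-1}$ on $Y_\ell(x_k)$.

**Step 2: Compute the step.** Let $x_{k+1}$ minimize $m_k(x)+\frac\epsilon2\|x-x_k\|$ subject to $\|x-x_k\|\le\Delta_1$.

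**Step 3: Test.** If $\|x_{k+1}-x_k\|<\Delta_1$, return $x_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

**End of algorithm**

The error of the model is a product of distances, as in the bound of Sauer and Xu.

**Lemma 1** *Assume (A.1). If $\|x-x_k\|\le\Delta_1$, then*

$$\|\nabla f(x)-\nabla m_k(x)\|\le L\prod_{\ell=1}^d(2\Delta_\ell)=\frac\epsilon4.\tag{3.1}$$

**Proof.** Let $k_\ell$ be the largest multiple of $n^{\ell-1}$ not exceeding $k$. Let $\mathcal B_\ell$ be the ball of radius $\Delta_\ell$ around $x_{k_\ell}$. Since $\|x_{k_\ell}-x_{k_{\ell+1}}\|\le\Delta_{\ell+1}-\Delta_\ell$, these balls are nested.

Put $E_\ell=L\prod_{i=\ell}^d(2\Delta_i)$, with $E_{d+1}=L$. We show by downward induction that $\|D^\ell(f-m_k)\|\le E_\ell$ on $\mathcal B_\ell$.

By (A.1) or the induction hypothesis, $D^\ell(f-m_k)$ is $E_{\ell+1}$-Lipschitz on $\mathcal B_\ell$. It equals $D^\ell(f-m_{k_\ell})$, because later corrections have degree below $\ell$. The function $f-m_{k_\ell}$ vanishes on $Y_\ell(x_{k_\ell})$, so its forward differences of order $\ell$ at $x_{k_\ell}$ are zero. Each of its partial derivatives of order $\ell$ therefore has mean zero over a set of points within distance $\ell\Delta_0$ of $x_{k_\ell}$. Bounding the operator norm by the Frobenius norm gives

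$$\|D^\ell(f-m_k)(x_{k_\ell})\|\le n^{\ell/2}\ell\Delta_0E_{\ell+1}\le\Delta_\ell E_{\ell+1}.$$

The Lipschitz property now gives the bound $E_\ell$ on all of $\mathcal B_\ell$. □

**Theorem 2** *Assume (A.1) and (A.2). The algorithm returns an $\epsilon$-critical point after at most*

$$\binom{n+d+1}{d}+224\,n^{(d+1)/2}H$$

*function evaluations.*

**Proof.** At termination, $\|\nabla m_k(x_{k+1})\|\le\epsilon/2$, so the output is $\epsilon$-critical by (3.1). Every other iteration reduces $m_k$ by at least $\epsilon\Delta_1/2$, and hence $f$ by at least $\epsilon\Delta_1/4$. The number $K$ of such iterations is at most $4\Gamma/(\epsilon\Delta_1)\le32n^{(d-1)/2}H$. The total cost is at most

$$\sum_{\ell=1}^d\Bigl(1+\frac K{n^{\ell-1}}\Bigr)\binom{n+\ell}{\ell}\le\binom{n+d+1}{d}+Kn\bigl[(1-1/n)^{-n-1}-1\bigr],$$

and the bracket is at most 7. □

## 4 A lower bound for randomized methods

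The proof has four parts. We first define a discrete search problem that requires much communication between two players. We then encode it in a landscape on a box whose only rest points reveal the solution. Next we express the landscape through functions with small derivatives of order $d+1$. Finally we remove the box by means of a quartic polynomial, which (A.1) does not restrict when $d\ge4$.

Fix $d\ge4$ and integers $k\ge20$ and $m\ge(d-1)k$. From now on $k$ and $m$ are constants, unrelated to Section 3. Put

$$B=\lfloor n^{1/(k^2+1)}\rfloor,\qquad b=\lfloor B^k/2\rfloor,\qquad N=b^m,\qquad r=2km+1.$$

The dimension $n$ is assumed large. Implied constants may depend on $d$, $k$ and $m$, except that the constant in the exponent of $B^{O(k)}$ is absolute.

A *circuit* is a sequence of gates, each of which is an input, a constant, or a product or linear combination of two earlier gates. Its degree is its formal degree, with constants counted as having degree one. We identify a bit with the sign $(-1)^{\rm bit}$ when convenient.

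### 4.1 A hidden sequence of names

Consider the complete $b$-ary tree of depth $m$. Its root has level $m$. Its leaves have level 0 and are numbered $1,\dots,N$ from left to right.

There are $r$ *tables*, each with one cell for every address in $\Sigma^m$, where $\Sigma=\{0,\dots,B-1\}^k$. For each table and each internal node independently, give the children of that node distinct uniformly random labels in $\Sigma$. Condition on all labels along the leftmost path being zero.

The labels on the path to a leaf form its address in that table. Its $r$ addresses together form its *name*, a point of $\{0,\dots,B-1\}^{kmr}$. *Digit $j$* of the name consists of the $kr$ coordinates that label the node of level $j-1$ on this path. Leaf 1 has name 0.

Leaf $\tau$ has a *record* of $O(\log n)$ bits. The record contains

- $\lceil(kmr+1)\log_2B\rceil$ check bits, all zero;
- the number $\tau$;
- data, specified in Section 4.3, that depend only on the names of leaves $1,\dots,\tau+1$.

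The cells contain strings of the same length. They are uniformly random, subject to the condition that the exclusive or of the $r$ cells of each leaf is its record.

For an $r$-tuple of addresses that is not a name, the exclusive or is uniform. Hence, with probability at least $1-1/B$, no such tuple has all its check bits zero. We then call the tables *valid*. Valid tables determine all the names. The task is to find the name of leaf $N$.

**Lemma 3** *An algorithm that reads at most $Q=N/(2(m+1)B)$ cells finds the name of leaf $N$ with probability $O(1/B)$.*

**Proof.** We may fix the coins of the algorithm. Call a node of level $j$ *heavy* once at least $b^j/B$ of the requested cells lie under it. A cell lies under a node if its address contains the labels of the path to that node in the table concerned.

Keep a counter $\tau$, initially 1, and update it after each request but before the answer. As long as leaf $\tau$ or one of its ancestors is heavy, move $\tau$ to the first leaf beyond those under that node. Call the leaves before $\tau$ *released*. The heavy nodes of any one level cover at most $BQ$ leaves, so $\tau-1\le N/2$ throughout.

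Consider a modified experiment in which each new cell is answered with a fresh uniform string. The only exception is the last unread cell of a released leaf, which is answered so as to give the correct record. The two experiments can be coupled to agree until all $r$ cells of some unreleased leaf have been requested.

In the modified experiment, the requests, the answers and the counter depend on the labels only through the names of leaves $1,\dots,\tau$. Condition on this history and on these names, just after an update of $\tau$.

No cell of leaf $\tau$ has been requested. Take a later leaf, and let $j$ be the level of its lowest common ancestor with leaf $\tau$. Its $r$ addresses are independent, and each takes any given value with probability at most $b^{-j}$. The common ancestor is not heavy, so all $r$ cells have been requested with probability at most $B^{-r}$.

The coupling therefore fails with probability at most $QNB^{-r}\le1/B$. In the modified experiment, the final guess is correct with probability at most $b^{-r}$. □

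The next lemma makes each cell cost almost $n$ queries, while keeping its contents stable under small Euclidean perturbations. Let $\ell=10^{k^2}$, and let $D=\ell^h$ be the largest power of $\ell$ not exceeding $B^{k^2}$. Note that $10^h\le B$.

**Lemma 4** *There are a random encoding of a bit by $D$ bits, called shares, and a polynomial ${\rm Dec}$, with the following properties.*

*(i) The law of any set of fewer than $D/B$ shares does not depend on the bit.*

*(ii) ${\rm Dec}$ maps $[-2,2]^D$ into $[-2,2]$, returns the bit on every encoding, and has gradient norm at most $B/\sqrt D$ on this cube.*

*(iii) ${\rm Dec}$ has a circuit of size $O(D)$ and degree $n^{O(1)}$.*

**Proof.** A Hamming ball of radius $\ell/10$ in $\{0,1\}^\ell$ has at most $2^{0.47\ell}$ points. By the Gilbert–Varshamov bound, there is a linear code $C$ of dimension $\ell/2$ whose dual has distance greater than $\ell/10$. By counting, there is also a word $c$ at distance greater than $\ell/10$ from $C$.

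Encode 0 by a uniform word of $C$, and 1 by a uniform word of $C+c$. Any $\ell/10$ coordinates are then uniform. Apply this encoding recursively to depth $h$.

Take fewer than $(\ell/10)^h$ shares. Fewer than $\ell/10$ of the $\ell$ top subtrees contain $(\ell/10)^{h-1}$ or more of them. The bits encoded by those subtrees are uniform, and by induction the other subtrees reveal nothing. Since $(\ell/10)^h\ge D/B$, this proves (i).

Viewing the words as sign vectors, the function $\max\{-1,1-\sqrt{10/\ell}\,{\rm dist}(\cdot,C)\}$ decodes one level. Mollify it, approximate it in $C^1$ by a polynomial, and correct its values at the sign vectors by a small multilinear polynomial. This gives a fixed polynomial from $[-2,2]^\ell$ to $[-2,2]$ that decodes one level and has gradient norm at most $4/\sqrt\ell$. Its $h$-fold recursive composition has gradient norm at most $4^h/\sqrt D$ and satisfies (ii) and (iii). □

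Encode every bit of the tables independently in this way. Let $\mathcal S$ be the problem of finding the name of leaf $N$ from the resulting $M=n^{O(1)}$ shares. On inputs that do not encode valid tables, every answer is accepted.

An algorithm that queries shares can be simulated by one that reads a cell only when $D/B$ of that cell's shares have been requested. By Lemma 3, solving $\mathcal S$ with error at most $0.4$ requires $\Omega(B^{k^2+km-2})$ queries.

We now use the following case of the main theorem of Chattopadhyay *et al.* (2021).

**Theorem 5** *There is an absolute constant $c_0$ with the following property. Let $\mathcal S$ be a search problem on $\{0,1\}^M$, with $M$ large, and let $\lambda\ge c_0\log M$. Two players hold $Y,Y'\in(\{0,1\}^\lambda)^M$ and must solve $\mathcal S$ on the input with bits $\langle Y_i,Y'_i\rangle\bmod2$. If a public-coin protocol does so with $K$ bits of communication and error at most $0.36$ on every input, then a randomized decision tree solves $\mathcal S$ with $O(1+K/\lambda)$ queries and error at most $0.4$.*

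Taking $\lambda=\lceil c_0\log M\rceil$, we obtain the following.

**Corollary 6** *Every such protocol for our problem exchanges $\Omega(B^{k^2+km-2}\log n)$ bits.*

### 4.2 A landscape that follows the names

For $j=1,\dots,m$, the *variables of level $j$* are a clock $t_j\in\mathbf R$ and a pair $\xi_j=(y_j,z_j)$. Both $y_j$ and $z_j$ lie in $\mathbf R^{jkr}$ and have room for digits $1,\dots,j$ of a name. Let $a_j$ be digit $j$ of $z_j$, and let $\theta$ collect all the variables.

The clocks are bounded in absolute value by $T=4b+3$, and the other coordinates by $B+1$. In any box centered at the origin, a *wall force* at a point is a vector $\pi$ with two properties. Each nonzero component has the sign of the corresponding coordinate, and it occurs only where that coordinate is within 1 of its bound.

Each level has three *pointers* in $\mathbf R^{kmr}$:

$$P_j^{\rm start}=(z_{j+1},a_{j+2},\dots,a_m),\qquad P_j^{\rm gate}=(y_{j-1},a_j,\dots,a_m),\qquad P_j^{\rm room}=(y_j,a_{j+1},\dots,a_m).$$

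Here $P_m^{\rm start}=0$ and $y_0$ is empty.

Let $\psi$ equal 0 on $(-\infty,0]$, 1 on $[1,\infty)$, and $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. It is smooth and nondecreasing, and

$$\psi'=O\bigl(\min\{\psi,1-\psi\}^{1-1/k}\bigr).\tag{4.1}$$

Let $\beta(x)=\psi(2-8x)\psi(2+8x)$. This bump equals 1 for $|x|\le1/8$ and vanishes for $|x|\ge1/4$. For a vector argument, $\beta$ denotes the product over the coordinates. Put

$$c(t)=2(t+T)+1,\qquad\chi(t)=\psi(t-4b),\qquad q(u)=1-B^{-3}\|u\|^2.$$

For $s=0,\dots,2b$, let

$$w_s(t)=\psi(t-2s+1)\bigl(1-\psi(t-2s-1)\bigr),$$

with the first factor omitted for $s=0$ and the second omitted for $s=2b$. The $w_s$ sum to 1.

For a node $\nu$, let $\nu^-$ and $\nu^+$ be the names of its first and last leaves. Suppose that $\nu$ has level $j\ge1$ and children $\nu_1,\dots,\nu_b$, and set $\nu_{b+1}=\nu_b$. Truncating names to digits $1,\dots,j$, define the waypoints

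$$\xi^{(0)}=0,\qquad \xi^{(1)}=(0,\nu_1^-),\qquad \xi^{(2i)}=(\nu_i^+,\nu_i^-),\qquad \xi^{(2i+1)}=(\nu_i^+,\nu_{i+1}^-)\qquad(1\le i\le b).$$

Define a smooth curve $\gamma_\nu$ by

$$\gamma_\nu(t)=\xi^{(s)}+\psi(t-2s)\bigl(\xi^{(s+1)}-\xi^{(s)}\bigr)\quad\text{on the support of }w_s.$$

These formulas agree where the supports overlap. For $t\ge4b$ we have $w_{2b}=1$, and the curve has a constant value $\gamma_\nu(\infty)$. Finally, let

$$\begin{aligned}G_{\nu,0}&=\beta(P_j^{\rm start}-\nu^-),\\ G_{\nu,2i-1}&=\beta(P_j^{\rm gate}-\nu_i^+)\,\chi(t_{j-1})\,q\bigl(\xi_{j-1}-\gamma_{\nu_i}(\infty)\bigr),\\ G_{\nu,2i}&=\beta(P_j^{\rm room}-\nu_i^+),\end{aligned}$$

where the last two factors of $G_{\nu,2i-1}$ are omitted if $j=1$. With $A_j=B^{(k+15)(j-1)}$, the landscape is

$$U=\sum_{j=1}^mA_j(t_j-h_j),\qquad h_j=c(t_j)\sum_{\nu\text{ of level }j}q\bigl(\xi_j-\gamma_\nu(t_j)\bigr)\sum_{s=0}^{2b}w_s(t_j)G_{\nu,s}.\tag{4.2}$$

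Informally, level $j$ calls a child through $z_j$ and waits at a gate until that child has finished. It copies the last name of the child into $y_j$. It then uses this name to find the next child.

Call $\theta$ a *rest point* if there is a wall force $\pi$ such that, for every $j$, the components of $\nabla U+\pi$ of level $j$ are at most $B^{-2k}A_j$ in absolute value.

**Lemma 7** *At every rest point, $y_m$ is within $B^{-k}$ of the name of leaf $N$.*

**Proof.** Fix a rest point. Say that level $j$ is *engaged* with a node $\nu$ of that level if two conditions hold. First, $P_j^{\rm start}$ is within $1/8$ of $\nu^-$ in every coordinate. Second, as a function of the variables of level $j$,

$$A_{j+1}h_{j+1}=\text{const}+A_j\,\mu\,\chi(t_j)\,q\bigl(\xi_j-\gamma_\nu(\infty)\bigr)G_{\nu,2b}\quad\text{for some }\mu\in[0,B^{3k}].$$

With $h_{m+1}=0$, level $m$ is engaged with the root. It therefore suffices to prove, by induction on $j$, that an engaged level satisfies

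$$t_j\ge T-1,\qquad\|\xi_j-\gamma_\nu(\infty)\|\le B^{-k}.\tag{4.3}$$

Drop the indices $j$ and $\nu$ where possible. Only the terms of $\nu$ contribute to $h_j$, and $G_0=1$. The functions $h_i$ with $i>j+1$ do not involve level $j$. Up to a constant, $U/A_j$ is thus the function

$$t-\tilde h-\sum_{i<j}\frac{A_i}{A_j}h_i,\qquad \tilde h=\bigl(c(t)+\mu\chi(t)\bigr)\,q\bigl(\xi-\gamma(t)\bigr)\sum_sw_s(t)G_s,$$

of the variables of level $j$. The sum over $i<j$ involves them only through $z_j$, and its gradient is $O(bA_{j-1}/A_j)=O(B^{-15})$. On the box, all the factors $q$ equal $1-O(1/B)$.

*(a) We have $\tilde h>B^{-10}$.* Suppose not. By (4.1) and the bounds $c,\mu\le B^{3k}$,

$$|\partial_t\tilde h|=O(B^3\tilde h^{1-1/k})=O(B^{-2}).$$

So $\partial_tU/A_j=1-o(1)$. Only a negative wall force can balance this, which requires $t\le1-T$. But then $w_0=G_0=1$ and $\tilde h\ge1/2$, a contradiction.

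*(b) The vector $u=\xi-\gamma(t)$ has norm $O(B^{-2})$.* If $w_s(t)>0$, then $G_s$ depends on $\xi$ only through bumps centered at the corresponding coordinates of $\gamma(t)$. It is therefore nonincreasing in the direction $u$. The wall force has a nonnegative inner product with $u$, because the coordinates of $\gamma$ lie in $[0,B-1]$. Differentiating in the direction $u/\|u\|$ gives

$$2B^{-3}\|u\|\,\tilde h\le O(B^{-15})+O(B^{-2k}),\tag{4.4}$$

and (a) yields the claim.

*(c) We have $t\ge T-1$.* Suppose first that $j>1$ and $w_{2i-1}(t)>0$ for some $i$. By (b), $z_j$ is close to the truncation of $\nu_i^-$. Since $P_j^{\rm gate}=P_{j-1}^{\rm room}$, level $j-1$ is then engaged with $\nu_i$, with a coefficient of size at most $B^{k+15}c(t)\le B^{3k}$. The induction hypothesis gives $G_{2i-1}=1-O(B^{-2k})$.

By (b), every other $G_s$ with $w_s(t)>0$ equals 1. All these $G_s$, including $G_{2i-1}$, are locally constant in $\xi$. There is also no wall force on $\xi$.

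Differentiate in the direction $(1,\gamma'(t))$, along which $q(\xi-\gamma(t))$ has zero derivative. Recall that $\sum_sw_s'=0$, that $w_s'=0$ wherever $w_s=0$, and that $\chi=0$ wherever some $w_s'\ne0$. The derivative of $\tilde h$ is therefore at least

$$(1-o(1))\bigl(2-O(bB^{-2k})\bigr)=2-o(1).$$

Since $\|\gamma'\|=O(B)$, the derivative of $U/A_j$ is at most $-1+o(1)$. This requires a positive wall force on $t$, so $t\ge T-1$.

*(d) Conclusion.* By (b) and (c), $z_j$ is now within $O(B^{-2})$ of an integer point. The functions $h_i$ with $i<j$ are locally constant in $z_j$ there. The term $O(B^{-15})$ thus disappears from (4.4). Since also $\tilde h\ge1/2$, we obtain $\|u\|=O(B^{3-2k})$, which proves (4.3). □

### 4.3 Reading the tables smoothly

We first specify the data in the records. Given a pointer $P$ of level $j$ and a leaf, at most one term of $h_j$ contains $\beta(P-\text{name of the leaf})$. The remaining factors of this term are a fixed formula in $\theta$ and in $O(1)$ integers of size $O(b)$. These integers are the shifts in $w_s$ and $\gamma_\nu$, two waypoints and, for a gate, the point $\gamma_{\nu_i}(\infty)$. An omitted factor of $w_s$, or an absent term, is represented by a shift outside the range of the clock.

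The record stores these integers in binary, for each of the $3m$ pointers. For leaf $\tau$, they depend only on the names of leaves $1,\dots,\tau+1$, as required.

Let $g_P(\theta,\varrho)$ be this formula with the integers written as affine functions of the signs $\varrho$ of a record, multiplied by $\prod(1+\varrho_i)/2$ over the check bits. For $\theta$ in the box and $\varrho$ in the cube with sides $[-1,1]$, the function $g_P$ and its first two derivatives are bounded by $B^{O(k)}$.

Now let the players hold $Y$ and $Y'$, and let $W$ and $W'$ be public uniformly random strings. The four strings $W$, $Y\oplus W$, $W'$, $Y'\oplus W'$ form an array $Z$ of signs. Each quarter, taken alone, consists of independent uniform signs. Each player knows two of the quarters.

Let $Z^i_\alpha$ be the part of $Z$ belonging to cell $\alpha$ of table $i$. Let $J$ be the number of signs belonging to an $r$-tuple of cells, so that $B^{k^2}\le J=O(D\log^2n)$.

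There is a polynomial map ${\rm Rec}$ on $[-2,2]^J$ that recovers the exclusive or of the $r$ cells from these signs. It is built in four stages:

1. Apply to each coordinate the map $x\mapsto(3x-x^3)/2$, which fixes $\pm1$ and sends $[-2,2]$ into $[-1,1]$.
2. Unmask and form the inner products, using multilinear extensions.
3. Apply ${\rm Dec}$, followed by the same cubic.
4. Multiply over the $r$ tables.

The components of ${\rm Rec}$ lie in $[-1,1]$, and its Lipschitz constant is at most $B^2/\sqrt J$. It has a circuit of size $O(J)$ and degree $n^{O(1)}$.

For a pointer $P=(P^1,\dots,P^r)$, split according to the tables, put

$$\bar\beta(P)=\sum_{\alpha\in\{0,\dots,B-1\}^{kmr}}\beta(P-\alpha),\qquad Z(P)=\Bigl(\sum_{\alpha\in\Sigma^m}\beta\bigl(\tfrac12(P^i-\alpha)\bigr)Z^i_\alpha\Bigr)_{i=1}^r\in[-1,1]^J.$$

Where $\bar\beta(P)>0$, the vector $Z(P)$ is locally constant and consists of the nearest $r$ cells. Give each pointer a new variable $\omega_P\in[-2,2]^J$. Writing $j$ for the level of $P$, define

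$$F(\theta,\omega)=\sum_jA_jt_j+\sum_PA_j\Bigl[-\bar\beta(P)\,g_P\bigl(\theta,{\rm Rec}(\omega_P)\bigr)+\frac\Lambda J\|\omega_P-Z(P)\|^2\Bigr].\tag{4.5}$$

Here $\Lambda=B^{c_1k}$, with $c_1$ a large absolute constant. For valid tables, substituting $\omega_P=Z(P)$ in (4.5) gives $U$.

The quantity $\|Z(P)\|^2$ does not depend on the signs. So $Z$ enters (4.5) only through the terms $\langle\omega_P,Z(P)\rangle$, and we now write these as multilinear forms.

Fix $P$ and a table $i$. Split $P^i$ into groups $P^{i,1},\dots,P^{i,d-1}$ of $k$ digits each, starting from digit 1, and a remainder $P^{i,d}$. For $1\le g<d$, define

$$X_0=\frac{R_0\,\omega_P^i}{\sqrt J},\qquad X_g=R_g\Bigl(\beta\bigl(\tfrac12(P^{i,g}-\alpha)\bigr)\Bigr)_{\alpha\in\Sigma^k},\qquad X_d=R_dP^{i,d},$$

with the radii

$$R_0=B^{-5k}A_j,\qquad R_g=B^{-5k}A_{(g-1)k+1},\qquad R_d=B^{1-5k}A_{\max\{j,(d-1)k+1\}}.$$

If $m=(d-1)k$, then $X_d$ is absent and $R_d$ may be increased at will. Let $\Phi(\theta,\omega)$ collect these vectors for all $P$ and $i$.

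For each value $\alpha$ of the remaining digits, the entries of $Z$ in table $i$ are the coefficients of a $d$-linear form $\mathcal Z^i_\alpha$. Define

$$e_Z(X)=-\sum_{P,i}\frac{2\Lambda A_j}{\sqrt J}\,\beta\Bigl(\frac{\|(X_0,\dots,X_{d-1})\|}{R_d}\Bigr)\sum_\alpha\beta\Bigl(\tfrac12\Bigl(\frac{X_d}{R_d}-\alpha\Bigr)\Bigr)\,\mathcal Z^i_\alpha\Bigl[\frac{X_0}{R_0},\dots,\frac{X_{d-1}}{R_{d-1}}\Bigr].\tag{4.6}$$

This function is linear in $Z$ and makes sense for real arrays. The first cutoff equals 1 on the image of the box. Hence, on the box,

$$F=V+e_Z\circ\Phi,$$

where $V$ and $\Phi$ do not depend on $Z$.

**Lemma 8** *Suppose that $Y$ and $Y'$ encode valid tables. Let $(\theta,\omega)$ be a point of the box with a wall force $\pi$ such that*

$$|\langle\nabla F+\pi,v\rangle|\le\|D\Phi\,v\|+n^{-2}\|v\|\quad\text{for all }v.\tag{4.7}$$

*Then $\theta$ is a rest point.*

**Proof.** Fix $P$, and apply (4.7) to the direction $v=\omega_P-Z(P)$ in the variable $\omega_P$. We have $\langle\pi,v\rangle\ge0$, because $Z(P)\in[-1,1]^J$. The right-hand side of (4.7) is at most $2R_0\|v\|/\sqrt J$. There are two cases.

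If $\bar\beta(P)>0$, the bounds on $g_P$ and ${\rm Rec}$ give $\|v\|/\sqrt J\le B^{O(k)}/\Lambda$. So ${\rm Rec}(\omega_P)$ is within $B^{O(k)}/\Lambda$ of ${\rm Rec}(Z(P))$. The penalty in (4.5) has zero $\theta$-gradient, since $Z(P)$ is locally constant. For $c_1$ large, the contributions of $P$ to $\nabla_\theta F$ and to $\nabla U$ therefore differ by at most $B^{-5k}A_j$.

If $\bar\beta(P)=0$, then also $\nabla\bar\beta(P)=0$, and $P$ contributes nothing to $\nabla U$. Now (4.7) gives $A_j\Lambda\|v\|/J\le R_0/\sqrt J$. The derivatives of $Z(P)$ have norm $O(\sqrt J)$, so the $\theta$-gradient of the penalty is $O(R_0)=O(B^{-5k}A_j)$.

Finally, consider a coordinate of $\theta$ of level $l$. It occurs only in terms of level at most $l+1$, and only in digits at most $l$ of a pointer. The derivative of $\Phi$ with respect to it thus has norm $O(B^{1-5k}A_{l+1})$. By (4.7) and the two cases above, the corresponding component of $\nabla U+\pi$ is

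$$O(B^{1-5k}A_{l+1})=O(B^{16-4k}A_l),$$

which is less than $B^{-2k}A_l$. □

### 4.4 Removing the box

The next lemma realizes a function on a box as an unconstrained objective. Some care is needed, because a penalty for the equations of a circuit can have almost critical points far from the set where these equations hold. Making the circuit homogeneous prevents this.

**Lemma 9** *Fix a constant $C$, and let $n$ be large. Let $\mathcal B=\prod_i[-\ell_i,\ell_i]$ with $2\le\ell_i\le n$. Let $V$ and $\Phi$ be polynomial maps, $V$ scalar, that are bounded by $n^C$ on $\mathcal B$ and are computed by a circuit of size $S\le n$ and degree at most $n^C$. Let $\mathcal E$ be a bounded subset of a finite-dimensional space of smooth functions with bounded gradients. Assume that $\|\nabla e(X)\|\le n^C(1+\|X\|)^C$ for $e\in\mathcal E$.*

*Then there are a Euclidean space $E$ of dimension $O(S\log n)$, a point $x_0\in E$, a quartic polynomial $f_0$ on $E$, and linear maps $\hat\Phi$ and $\hat p$ with $\|\hat\Phi\|\le1$, such that the following holds for every $e\in\mathcal E$. Put $f=f_0+e\circ\hat\Phi$ and $F=V+e\circ\Phi$.*

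*(i) If $\|\nabla f(x)\|\le1$, then some $p\in\mathcal B$ within $1/4$ of $\hat p(x)$ has a wall force $\pi$ with*

$$|\langle\nabla F(p)+\pi,v\rangle|\le\|D\Phi(p)v\|+n^{-3}\|v\|\quad\text{for all }v.$$

*(ii) One has $f(x_0)-\inf f\le F(0)-\min_{\mathcal B}F+1$.*

**Proof.** *Homogenization.* Introduce another input $u$. Replace constants by multiples of $u$. In each linear combination, multiply the operand of lower degree by a suitable power of $u$. This gives a circuit of size $O(S\log n)$ whose gates are homogeneous of positive degree. Its outputs $V^*(p,u)$ and $\Phi^*(p,u)$ reduce to $V$ and $\Phi$ at $u=1$.

Let $M_0=n^{O(1)}$ be a large power of two, and let $K_1>0$. Add gates for the powers that occur in

$$F^*(p,u)=V^*+e\circ\Phi^*+\sum_i\Bigl(\frac{p_i}{\ell_i-1/2}\Bigr)^{M_0}+\Bigl(\frac{2u}3\Bigr)^{M_0}+K_1(u-1)^2.$$

*Confinement.* Consider the points $(p,u)$ at which

$$|\langle\nabla F^*,v\rangle|\le\|D\Phi^*v\|+n^{-4}\|v\|\quad\text{for all }v.\tag{4.8}$$

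Suppose that $R=\max\{|u|/2,\max_i|p_i|/\ell_i\}$ is at least 1. By Chebyshev's inequality, a polynomial of degree $g$ that is bounded by 1 on $\mathcal B$ is bounded by $(2R')^g$ on $R'\mathcal B$ for $R'\ge1$. Together with homogeneity and Markov's inequality, this bounds the first derivatives of $V^*$, $\Phi^*$ and $e\circ\Phi^*$ by $(2R)^{n^{C'}}$. Here $C'$ depends only on $C$.

Along a coordinate that attains $R$, the corresponding $M_0$-th power has derivative at least $\bigl((1+\frac1{2n})R\bigr)^{M_0-1}$ in absolute value. If that coordinate is $u$, the derivative of $K_1(u-1)^2$ has the same sign. For $M_0\ge n^{C'+2}$, this contradicts (4.8).

Hence (4.8) implies $p\in\mathcal B$ and $|u|\le2$, whatever the value of $K_1$. On this compact set, (4.8) forces $u\to1$ uniformly as $K_1\to\infty$. The derivatives of the $M_0$-th powers of the $p_i$ form a wall force, up to an exponentially small error. We may therefore fix $K_1$ so that (4.8) implies the inequality in (i) at $p$, and also $F^*(p,u)\ge F(p)-1/4$.

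*The objective.* Let $E$ have one coordinate $x_i$ for each input and each gate. Let $\hat p$ select the inputs $p$, and let $\hat\Phi$ select the outputs $\Phi^*$. With $|x|$ denoting the standard norm, and $\eta\in(0,1]$, give $E$ the norm

$$\|x\|^2=\|\hat\Phi x\|^2+\eta^2|x|^2.$$

Let $x(p,u)$ be the vector of all gate values. There is an affine function $\Psi$ such that $F^*(p,u)=(\Psi+e\circ\hat\Phi)(x(p,u))$. Let $\Pi(x)$ be the sum of the squared residuals of the gate equations. It is a polynomial of degree four. Put

$$f_0=K_2\Pi+\Psi+\eta|x|^2,\qquad x_0=x(0,1).$$

Consider the linear vector field that multiplies each $x_i$ by the degree of its gate. Each residual is homogeneous of positive degree with respect to this field. Differentiating $f$ along the field shows that $\|\nabla f(x)\|\le1$ implies

$$2K_2\Pi(x)+2\eta|x|^2\le C''|x|,$$

with $C''$ independent of $K_2$ and $\eta$. For fixed $\eta$, such points therefore lie in a compact set that does not depend on $K_2$. Their residuals tend to zero uniformly as $K_2\to\infty$.

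The inputs $(p,u)$ and the residuals form a global polynomial coordinate system on $E$. Differentiating with the residuals held fixed removes the term $K_2\Pi$. So, for large $K_2$, the point $x$ is as close as we please to $x(p,u)$, and

$$\bigl|\bigl\langle\nabla\bigl(F^*+\eta|x(p,u)|^2\bigr),v\bigr\rangle\bigr|\le\|D\Phi^*v\|+\eta\,|Dx(p,u)\,v|+\tfrac12n^{-4}\|v\|\quad\text{for all }v.\tag{4.9}$$

Take $v=(p,u)$ in (4.9). The term $\eta|x(p,u)|^2$ has a nonnegative derivative in this direction. The $M_0$-th powers in $F^*$ contribute at least a positive multiple of $\|(p,u)\|^{M_0}$. The term $\eta|Dx\,v|$ is at most a constant times $\eta(1+\|(p,u)\|^{M_0})$, and all other terms have lower growth. For small $\eta$, the solutions of (4.9) thus lie in a compact set that does not depend on $\eta$. On that set, (4.9) implies (4.8) once $\eta$ is small enough.

Choosing first $\eta$ and then $K_2$ proves (i). All these choices are uniform over $\mathcal E$.

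Finally, $f$ is coercive, so it has a minimizer. This is a critical point, and by the above its value is at least $\min_{\mathcal B}F-1/2$. Also, $f(x_0)\le F(0)+1/2$ for small $\eta$. This proves (ii). □

### 4.5 The main result

A *randomized linear method* chooses real linear functionals adaptively, using measurable rules and random coins, and receives their exact values at $f$. Function values and individual partial derivatives are special cases.

**Theorem 10** *Fix $d\ge4$, $\kappa>0$ and $\delta>0$. There is an $n_0$ such that the following holds for all $n\ge n_0$ and all $L,\Gamma,\epsilon>0$ with $H\le n^\kappa$. Suppose that a randomized linear method makes at most $Q$ queries. Suppose also that, for every $f$ satisfying (A.1) and (A.2), it returns an $\epsilon$-critical point with probability at least $2/3$. Then*

$$Q\ge n^{-\delta}\bigl(n^d+n^{(d+1)/2}H\bigr).$$

**Proof.** *Polynomial approximation.* The maps $V$ and $\Phi$ of Section 4.3 are polynomials in $\theta$, $\omega$, ${\rm Rec}(\omega_P)$ and $O(B)$ values of $\psi$. The arguments of $\psi$ are affine in $\theta$ and the records, and have size $O(b)$.

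Apply Jackson's theorem (see Rivlin, 1969) to $\psi'$ and integrate. On this range, $\psi$ is then approximated in $C^1$ by a polynomial of degree $O(b^2)$, with an error smaller than any fixed power of $1/n$. The derivatives through which this error propagates, including the first two derivatives of $e_Z$, are $n^{O(1)}$. Replacing $\psi$ by this polynomial in $V$ and $\Phi$ therefore changes $F$ and $\Phi$ by at most $n^{-3}$ in $C^1$ on the box.

The resulting circuit has size $O(B^{k^2}\log^2n)$ and degree $n^{O(1)}$. Apply Lemma 9 to it, with $p=(\theta,\omega)$ and with $\mathcal E$ the set of all $e_{Z'}$ for real arrays $Z'$ with entries in $[-2,2]$. The growth condition on $\nabla e_{Z'}$ holds uniformly in $R_d$. The space $E$ has dimension at most $B^{k^2+1}\le n$. We pad it to dimension $n$ with variables that do not affect the objective.

*The hard objectives.* Let $\Xi$ be an array of independent standard normal variables. Let $\sigma$ be a sufficiently small fixed power of $1/n$, and put

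$$f=f_0+e_{Z+\sigma\Xi}\circ\hat\Phi.$$

Fix $Y$ and $Y'$ encoding valid tables. With probability $1-o(1)$, all entries of $\Xi$ are at most $n$ in absolute value. The noise then changes $F$ by at most $n^{-3}$ in $C^1$ on the box. By Lemmas 9, 8 and 7, any $x$ with $\|\nabla f(x)\|\le1$ then yields the name of leaf $N$: it suffices to round the $y_m$-part of $\hat p(x)$. Part (ii) of Lemma 9 and (4.5) bound the gap of $f$ by

$$\Gamma_0=A_mB^{O(k)}.$$

With probability $1-o(1)$, all the forms $\mathcal Z^i_\alpha$ also have operator norm $O(\sqrt J)$. Indeed, at fixed unit vectors, each quarter of such a form is a sum of independent signs whose coefficients have Euclidean norm at most 1. Hoeffding's inequality, and a union bound over nets of total size $e^{O(J)}$, give the claim. The noise does not affect this bound.

Each summand of (4.6) is $2\Lambda A_jR_d^d/(R_0\cdots R_{d-1})$ times a function of $X/R_d$ whose derivative of order $d+1$ is $O(1)$. Since $f_0$ has degree $4\le d$ and $\|\hat\Phi\|\le1$, we obtain

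$$\|D^{d+1}f\|\le L_0=O\Bigl(\max_P\frac{\Lambda A_j}{R_0R_1\cdots R_d}\Bigr)=O\bigl(\Lambda B^{5k(d+1)}B^{-(k+15)kd(d-1)/2}\bigr).$$

Consequently,

$$\Gamma_0L_0^{1/d}\le B^{(k+15)(m-k(d-1)/2)+O(k)}.\tag{4.10}$$

If $m=(d-1)k$, we may increase $R_d$ and make $L_0$ as small as we like, without changing $\Gamma_0$.

*Simulation by two players.* Suppose that a method with $Q\le n^{O(1)}$ queries finds a 1-critical point with probability $2/3$ whenever the gap is at most $\Gamma_0$ and the Lipschitz constant at most $L_0$.

Each query is a known constant plus $\langle u,Z+\sigma\Xi\rangle$ for some array $u$. By subtracting the part determined by earlier answers, we may take the successive arrays $u$ to be orthonormal. The answers are then $\langle u,Z\rangle$ plus independent normal errors of variance $\sigma^2$.

Each player knows one of two summands of $\langle u,Z\rangle$, and both summands are $n^{O(1)}$ in size. The players exchange them to within $\sigma/(100Q)$, using $O(\log n)$ bits. They then add a normal error drawn from the public coins. This changes the conditional law of each answer by at most $1/(100Q)$ in total variation.

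The players thus solve the problem of Corollary 6 with error at most $1/3+1/100+o(1)<0.36$, using $O(Q\log n)$ bits. Hence

$$Q=\Omega(B^{k^2+km-2}).\tag{4.11}$$

*Choice of parameters.* Take

$$m=\max\Bigl\{(d-1)k,\ \Bigl\lfloor k\Bigl(\log_nH+\frac{d-1}2-\frac\delta4\Bigr)\Bigr\rfloor\Bigr\}.$$

Then $m/k\le\kappa+d$. For fixed $k$, only finitely many values of $m$ occur, so all the estimates above are uniform.

If $m>(d-1)k$, then (4.10) gives $\Gamma_0L_0^{1/d}\le n^{m/k-(d-1)/2+O(1/k)}$. The constant in this exponent depends only on $d$ and $\kappa$, so the bound is at most $H$ when $k$ is large. If $m=(d-1)k$, we obtain $\Gamma_0L_0^{1/d}\le H$ by increasing $R_d$.

In both cases, put $s=\Gamma/(\epsilon\Gamma_0)$. The function $\epsilon s\,f(x/s)$ satisfies (A.1) and (A.2), and its $\epsilon$-critical points correspond to the 1-critical points of $f$. So (4.11) applies to the given method, and $Q\ge n^{1+m/k-O(1/k)}$. Finally,

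$$n^{1+m/k}\ge\max\bigl\{n^d,\ n^{(d+1)/2-\delta/4-1/k}H\bigr\}.$$

The theorem follows by choosing $k$ large in terms of $d$, $\kappa$ and $\delta$, and then $n_0$ large. □

## 5 Conclusions and perspectives

Theorems 2 and 10 determine the randomized evaluation complexity of (1.1) up to a factor $n^{o(1)}$, for fixed $d\ge4$ and polynomially bounded $H$. One must pay for essentially one full model of degree $d$. Beyond that, each unit of $H$ costs $n^{(d+1)/2}$ values, and a deterministic interpolation method achieves this. Randomization gains at most a factor $n^{o(1)}$. The same is true of access to derivatives, if each number received is charged as one query. In particular, a randomized method that receives values and gradients needs at least $n^{-o(1)}(n^{d-1}+n^{(d-1)/2}H)$ calls.

The lower bound has limits. It relies on a quartic polynomial with very large coefficients. It therefore does not cover $d\le3$, or classes in which the lower derivatives are also bounded by moderate constants. It also leaves open the factor $n^{o(1)}$, and accuracies for which $H$ grows faster than every power of $n$.

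On the algorithmic side, we have assumed that $L$ is known and have ignored the cost of minimizing the models. A practical method would have to choose the renewal frequencies from the observed errors of each block.

## References

[Adil *et al.*, 2025] D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

[Aldous, 1983] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11:403–413, 1983.

[Babichenko *et al.*, 2019] Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. In *Proceedings of STOC*, 2019.

[Birgin *et al.*, 2017] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163:359–368, 2017.

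[Carmon *et al.*, 2020] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[Cartis *et al.*, 2012] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. *SIAM Journal on Optimization*, 22:66–86, 2012.

[Chattopadhyay *et al.*, 2021] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. *SIAM Journal on Computing*, 50:171–210, 2021.

[Chaudhry and Scheinberg, 2025] A. Chaudhry and K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.

[Chen *et al.*, 2007] H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. In *Proceedings of EUROCRYPT*, 2007.

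[Conn, Scheinberg and Toint, 1996] A. R. Conn, K. Scheinberg, and Ph. L. Toint. On the convergence of derivative-free methods for unconstrained optimization. Report 96/10, FUNDP, Namur, 1996.

[Conn *et al.*, 2009] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, Philadelphia, 2009.

[Doikov and Grapiglia, 2023] N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

[Doikov and Grapiglia, 2025] N. Doikov and G. N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.

[Göös *et al.*, 2017] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *Proceedings of FOCS*, 2017.

[Gratton *et al.*, 2015] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM Journal on Optimization*, 25:1515–1541, 2015.

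[Hollender and Zampetakis, 2023] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *Proceedings of COLT*, 2023.

[Kabgani, 2026] A. Kabgani. Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819, 2026.

[Llewellyn *et al.*, 1989]  D. C. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Applied Mathematics*, 23:157–178, 1989.

[Rivlin, 1969] T. J. Rivlin. *An Introduction to the Approximation of Functions*. Blaisdell, Waltham, 1969.

[Sauer and Xu, 1995] Th. Sauer and Y. Xu. On multivariate Lagrange interpolation. *Mathematics of Computation*, 64:1147–1170, 1995.

[Vavasis, 1993] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3:60–80, 1993.

[Zhang *et al.*, 2026] H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.

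[Zhou, 2026] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
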